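# A Short Convergence Proof for Nonconvex Regularized Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The NORT algorithm of Yao, Kwok and Han completes a low-rank tensor by averaging nonconvex proximal steps, with adaptive momentum. Their main theorem says that the iterates have a limit point, and that every limit point is critical for an averaged objective. In this paper, we derive criticality from a single inequality, under a weaker stepsize condition and with no added hypothesis. The proof needs only the bias–variance identity and the quadratic upper bound on a smooth function. The same inequality gives the convergence rates. We also prove that a limit point exists whenever the original objective is coercive. Without such a condition, this part of the theorem is false: we give a $3\times3\times1$ instance that meets all the stated assumptions and whose iterates tend to infinity.

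## 1. Introduction

Data such as multi-band images and multi-relational networks are indexed by three or more coordinates, and often most entries are missing. A common remedy is to fit a tensor whose unfoldings have low rank. Concave penalties on the singular values are attractive for this, since they shrink the leading components less than the nuclear norm does.

However, a sum of such penalties over several unfoldings has no convenient proximal step. The NORT algorithm (Yao et al., 2019) takes one proximal step per unfolding, averages the results, and adds momentum. Its main guarantee is Theorem 3.5 of that paper, which makes two claims about an averaged objective $F_\tau$:

- **(A)** the iterates have a limit point;
- **(B)** each limit point is a critical point of $F_\tau$.

In this paper, we give a short and self-contained proof of (B). It has three steps: (i) view the separate proximal steps as one minimization; (ii) compare the minimizer with the point from which the step was taken; and (iii) pass to the limit in the same minimality inequality.

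Claim (A) cannot be proved as printed, because it fails for the capped-$\ell_1$ penalty (Section 4.1). We prove it whenever the original objective is coercive, which includes every unbounded penalty with a positive weight.

**Notation.** Tensors and matrices are written as capitals, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The mode-$i$ unfolding of $X$ is $X_{\langle i\rangle}$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. A tuple $\mathbf Y=(Y^1,\dots,Y^D)$ has mean $m(\mathbf Y)=\frac1D\sum_iY^i$. The set of minimizers of $h+\frac12\|\cdot-Z\|^2$ is $\operatorname{prox}_h(Z)$. A function is *coercive* if its sublevel sets are bounded.

The Fréchet subdifferential $\partial h(X)$ consists of all $G$ with $h(X')\ge h(X)+\langle G,X'-X\rangle-o(\|X'-X\|)$, and $X$ is *critical* if $0\in\partial h(X)$. Directly from this definition, for differentiable $b$,

$$X\text{ minimizes }h+b\quad\Longrightarrow\quad-\nabla b(X)\in\partial h(X).\tag{1}$$

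## 2. Related Works

### 2.1 Nonconvex Low-Rank Tensor Completion

Yao et al. (2019) minimize

$$F(X)=f(X)+\frac1D\sum_{i=1}^Dg_i(X),\qquad g_i(X)=\lambda_i\sum_j\kappa\big(\sigma_j(X_{\langle i\rangle})\big).$$

Here $\lambda_i\ge0$ and $f(X)=\frac12\|P_\Omega(X-O)\|^2$, where $O$ is the data and $P_\Omega$ zeroes the unobserved entries. Their condition on the penalty is the following.

**Assumption 1.** On $[0,\infty)$, the function $\kappa$ is nondecreasing, concave and $L$-Lipschitz, and it vanishes at $0$.

We allow any loss $f\ge0$ with $\rho$-Lipschitz gradient. The square loss has $\rho=1$. Since unfolding only permutes entries, unfolding, taking the matrix proximal step and folding back is the proximal step of $g_i$. NORT can thus be written as follows.

> **Algorithm 1: NORT** (Yao et al., 2019).
>
> Set $X_0=X_1=0$, $\tau>\rho+DL$ and $\gamma_1,p\in(0,1)$. For $t=1,2,\dots$:
>
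> 1. Let $\bar X_t=X_t+\gamma_t(X_t-X_{t-1})$.
> 2. If $F_\tau(\bar X_t)\le F_\tau(X_t)$, let $V_t=\bar X_t$ and $\gamma_{t+1}=\min(\gamma_t/p,1)$. Otherwise, let $V_t=X_t$ and $\gamma_{t+1}=p\gamma_t$.
> 3. Let $Z_t=V_t-\nabla f(V_t)/\tau$, choose $Y^i_{t+1}\in\operatorname{prox}_{g_i/\tau}(Z_t)$ for each $i$, and let $X_{t+1}=m(\mathbf Y_{t+1})$.

Here $F_\tau=f+\bar g$, where $\bar g$ is a function satisfying

$$\operatorname{prox}_{\bar g/\tau}(Z)=\frac1D\sum_{i=1}^D\operatorname{prox}_{g_i/\tau}(Z)\quad\text{for all }Z.\tag{2}$$

### 2.2 Existing Convergence Proofs

The proof in the journal version of NORT (Yao et al., 2022, Appendix B.5) starts from quoted lemmas on the proximal step. It then treats three cases, according to which branches of the momentum test occur infinitely often.

A second route combines two general theories. Nonconvex proximal averages can be built from Moreau envelopes (Yu et al., 2015; Chen et al., 2019). One can then apply Theorem 1 of Li et al. (2017) on proximal gradient with momentum. That theorem assumes bounded sublevel sets, and gives criticality for the limiting subdifferential, which is weaker than (B). The proof below needs no case distinction, envelope calculus or limiting subdifferential, and it does not rely on any of these results.

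Its individual ingredients are known:

- Formula (3) is the proximal average of Bauschke et al. (2008), applied to nonconvex functions. To the best of our recollection, it is also the construction of Zhong & Kwok (2014) and Yao et al., up to rearrangement.
- Taking limits in a surrogate inequality is a standard majorization–minimization argument (Razaviyayn et al., 2013).
- Fixed-point properties of the limit points of proximal gradient methods appear in Themelis et al. (2018) and Kume & Yamada (2026).

## 3. Convergence Analysis

From now on, we require only $\tau>\rho$, and write $\eta=\tau-\rho$. The only property of the momentum that is used is $F_\tau(V_t)\le F_\tau(X_t)$. Proofs are in Appendix A, where A.1 and A.2 make up the whole proof of the main theorem.

### 3.1 One Iteration as One Minimization

The $D$ proximal steps at $Z$ together minimize the separable function

$$Q(\mathbf Y,Z)=\frac1D\sum_{i=1}^D\Big[g_i(Y^i)+\frac\tau2\|Y^i-Z\|^2\Big]$$

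over $\mathbf Y$. Define

$$\bar g(X)=\min_{m(\mathbf Y)=X}Q(\mathbf Y,X).\tag{3}$$

The minimum is attained, as $Q(\cdot,X)$ is continuous and coercive. Taking all $Y^i=X$ shows that $0\le F_\tau\le F$.

Next, let $B$ be the gap between $f$ and its quadratic model at $V$:

$$B(X,V)=f(V)+\langle\nabla f(V),X-V\rangle+\frac\tau2\|X-V\|^2-f(X).$$

This function is continuous, and the Lipschitz continuity of $\nabla f$ gives

$$B(V,V)=0,\qquad B(X,V)\ge\frac\eta2\|X-V\|^2,\qquad\|\nabla_XB(X,V)\|\le(\tau+\rho)\|X-V\|.\tag{4}$$

The following describes one iteration exactly.

**Proposition 3.1.** *The function $\bar g$ in (3) is lower semicontinuous and satisfies (2). The possible outputs of step 3 from a point $V$ are exactly the minimizers of $F_\tau+B(\cdot,V)$. In particular,*

$$F_\tau(X_{t+1})+B(X_{t+1},V_t)\le F_\tau(X)+B(X,V_t)\quad\text{for all }X.\tag{5}$$

**Remark 3.1.** Property (2) need not determine $\bar g$. Appendix B shows that Theorem 3.2 and Proposition 4.1 hold for every proper, lower semicontinuous choice.

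### 3.2 With a Smooth Loss

Using (5) once at $X=V_t$ and once in the limit gives the main theorem.

**Theorem 3.2.** *The values $F_\tau(X_t)$ decrease to a limit $F_\tau^\infty$. Moreover:*

1. *Every limit point $X_*$ of $\{X_t\}$ minimizes $F_\tau+B(\cdot,X_*)$, is a critical point of $F_\tau$, and has $F_\tau(X_*)=F_\tau^\infty$.*
2. *If $F$ is coercive, then $\{X_t\}$ is bounded, and so has a limit point. This applies whenever $\kappa$ is unbounded and some $\lambda_i>0$.*

**Corollary 3.3.** *(i) If $X_{t+1}=V_t$, this point is critical for $F_\tau$. (ii) For every $T\ge1$,*

$$\min_{1\le t\le T}\frac12\|X_{t+1}-V_t\|^2\le\frac{F_\tau(X_1)-\inf F_\tau}{\eta T}.$$

This is Corollary 3.6 of Yao et al. (2019), with $\tau-\rho-DL$ improved to $\tau-\rho$.

**Remark 3.2.** Part 1 of the theorem uses only that the $g_i$ are continuous and nonnegative, so it also covers the truncated nuclear norm. Part 2 covers the log-sum penalty and the nuclear norm. As $F_\tau\le F$, it also covers every instance in which $F_\tau$ is coercive.

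### 3.3 With the Kurdyka–Łojasiewicz Condition

Rates for the function values follow from a local growth condition (Bolte et al., 2014; Li et al., 2017).

**Definition 1.** A function $h$ has the *uniformized KL property* if, for each compact set $S$ on which $h$ equals a constant $h_S$, there are $\epsilon,c,C>0$ and $\beta\in(0,1]$ such that

$$(h(X)-h_S)^{1-\beta}\le C\|G\|$$

whenever $\operatorname{dist}(X,S)<\epsilon$, $\ 0<h(X)-h_S<c$ and $G\in\partial h(X)$.

**Theorem 3.4.** *Suppose that $\{X_t\}$ is bounded and that $F_\tau$ has the uniformized KL property, with constants $C,\beta$ on the set of limit points. Let $r_t=F_\tau(X_t)-F_\tau^\infty$ and $K=2C^2(\tau+\rho)^2/\eta$. For all sufficiently large $t_0$ and all $t>t_0$:*

1. *if $\beta=1$, then $r_t=0$;*
2. *if $\frac12\le\beta<1$, then $r_t\le\big(\frac K{1+K}\big)^{t-t_0}r_{t_0}$;*
3. *if $0<\beta<\frac12$, then $r_t\le\big(\frac{2K}{(1-2\beta)(t-t_0)}\big)^{1/(1-2\beta)}$.*

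The constants are at least as good as in Theorem 3.7 of Yao et al. (2019): in their notation, $K\le d_1C^2$ and $2K\le C/d_2$. The statement differs from theirs in two respects, both in agreement with Li et al. (2017). Boundedness is assumed explicitly, since it can fail (Section 4.1). Also, $r_t$ is measured from the limiting value, since the gap to the global minimum need not vanish (Section 4.2).

## 4. Counterexamples

Both examples use the square loss and the capped-$\ell_1$ penalty, with

$$D=2,\qquad\kappa(\sigma)=\tfrac1{40}\min(\sigma,\tfrac14),\qquad\lambda_1=\lambda_2=22,\qquad\tau=\tfrac{11}{10}.\tag{6}$$

Assumption 1 holds with $L=\frac1{40}$, and $\tau>\rho+DL=\frac{21}{20}$. Each proximal step is hard thresholding of the singular values at $\frac12$ (Appendix A.5).

### 4.1 Iterates without a Limit Point

Low-rank approximation with missing entries may have no optimal solution (Gillis & Glineur, 2011, Example 2). Tanner et al. (2019) observe numerically that nonconvex solvers can diverge when a single entry is missing. The following builds on this phenomenon, and proves divergence for NORT from its prescribed starting point.

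**Proposition 4.1.** *Take the parameters (6) and the $3\times3\times1$ tensor*

$$O=\begin{pmatrix}?&1&1\\1&0&0\\1&0&1\end{pmatrix},$$

*in which only the top left entry is unobserved. Then every run of Algorithm 1 has $\|X_t\|\to\infty$.*

**Remark 4.1.** Multiplying the data, the cap $\frac14$ and the $\lambda_i$ by $s>0$ multiplies the iterates by $s$. Hence divergence also occurs with arbitrarily small weights.

### 4.2 Limiting Value above the Minimum

Take (6) and a $1\times1\times1$ tensor with observed value $0.54$. Since $0.54/\tau<\frac12$, all iterates are $0$. However,

$$F_\tau(0)=0.1458>0.1375=F(0.54)\ge\inf F_\tau.$$

Thus $F_\tau(X_t)-\inf F_\tau$ is a positive constant. This happens although $F_\tau$ is coercive and semialgebraic, and so has the KL property (Bolte et al., 2014).

## 5. Conclusion

One step of NORT minimizes $F_\tau$ plus a smooth nonnegative gap. Descent, criticality of limit points and the convergence rates all follow from this fact, for any $\tau>\rho$. Limit points exist for coercive objectives, and can fail to exist for bounded penalties.

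## A. Proofs

### A.1 Proposition 3.1

If $m(\mathbf Y)=X$, the deviations $Y^i-X$ sum to zero, so $Q(\mathbf Y,Z)=Q(\mathbf Y,X)+\frac\tau2\|X-Z\|^2$. Hence

$$\bar g(X)+\frac\tau2\|X-Z\|^2=\min_{m(\mathbf Y)=X}Q(\mathbf Y,Z).\tag{7}$$

Thus $m$ maps the minimizers and sublevel sets of $Q(\cdot,Z)$ onto those of the left side. For minimizers, this is (2). The sublevel sets of $Q(\cdot,Z)$ are compact, so their images are closed, and $\bar g$ is lower semicontinuous.

Finally, for $Z=V-\nabla f(V)/\tau$, expanding the square shows that the left side of (7) differs from $F_\tau(X)+B(X,V)$ by a term independent of $X$. ∎

### A.2 Theorem 3.2

Put $X=V_t$ in (5), and use (4):

$$F_\tau(X_{t+1})+\frac\eta2\|X_{t+1}-V_t\|^2\le F_\tau(V_t)\le F_\tau(X_t).\tag{8}$$

So $F_\tau(X_t)$ decreases to some $F_\tau^\infty\ge0$, and $X_{t+1}-V_t\to0$.

*Part 1.* If $X_{t+1}\to X_*$ along a subsequence, then $V_t\to X_*$ along it too. Lower semicontinuity and the limit of (5) give

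$$F_\tau(X_*)\le F_\tau^\infty\le F_\tau(X)+B(X,X_*)\quad\text{for all }X.$$

At $X=X_*$ the two ends agree. So $F_\tau(X_*)=F_\tau^\infty$, and $X_*$ minimizes the right side. By (1) and (4), $0\in\partial F_\tau(X_*)$.

*Part 2.* Each $g_i$ is coercive if $\lambda_i>0$ and $\kappa$ is unbounded, and is bounded otherwise. So $F$ is coercive exactly when $f$ or some $g_i$ is. Let $\mathbf Y$ attain (3) at $X_t$. By (8), the nonnegative terms $f(X_t)$, $g_i(Y^i)$ and $\frac\tau2\|Y^i-X_t\|^2$ are all at most $DF_\tau(X_1)$. If $f$ is coercive, the first bounds $X_t$. If $g_i$ is coercive, the other two do. ∎

### A.3 Corollary 3.3

By (1), (4) and (5), the tensor $G_t=-\nabla_XB(X_{t+1},V_t)$ satisfies

$$G_t\in\partial F_\tau(X_{t+1}),\qquad\|G_t\|\le(\tau+\rho)\|X_{t+1}-V_t\|.\tag{9}$$

This gives (i). Summing (8) over $t=1,\dots,T$ gives (ii). ∎

### A.4 Theorem 3.4

If some $r_t$ is zero, so are all later ones, and the claims hold. Assume that all $r_t$ are positive.

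The set $S$ of limit points is compact, and $\operatorname{dist}(X_t,S)\to0$ by boundedness. By Theorem 3.2, $F_\tau=F_\tau^\infty$ on $S$ and $r_t\to0$. So for $t\ge t_0$ with $t_0$ large, Definition 1, (9) and (8) give

$$r_{t+1}^{2-2\beta}\le C^2\|G_t\|^2\le K(r_t-r_{t+1}).\tag{10}$$

This is the usual type of KL recursion (Attouch & Bolte, 2009; Li et al., 2017).

If $\beta=1$, then $r_t$ drops by at least $1/K$ at every step, contradicting positivity.

If $\frac12\le\beta<1$, take $t_0$ with $r_{t_0}\le1$. Then (10) gives $r_{t+1}\le K(r_t-r_{t+1})$, that is, $r_{t+1}\le\frac K{1+K}r_t$.

If $\beta<\frac12$, let $q=1-2\beta$ and take $t_0$ with $r_{t_0}^q\le K$. Put $x=r_{t+1}^q/K\in(0,1]$. Then (10) gives

$$\frac{r_{t+1}}{r_t}\le\frac1{1+x}\le1-\frac x2.$$

By concavity of the $q$th power, $(r_{t+1}/r_t)^q\le1-qx/2$. Dividing by $r_{t+1}^q$ gives $r_{t+1}^{-q}-r_t^{-q}\ge q/(2K)$. Summing yields $r_t^{-q}\ge q(t-t_0)/(2K)$. ∎

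### A.5 Proposition 4.1

**The proximal step.** Identify tensors with $3\times3$ matrices. The two unfoldings are $X$ and $X^\top$, so

$$g_1(X)=g_2(X)=\tau\sum_j\min\big(\tfrac12\sigma_j(X),\tfrac18\big).$$

Von Neumann's trace inequality states that $\|Y-Z\|^2\ge\sum_j(\sigma_j(Y)-\sigma_j(Z))^2$, with equality exactly when $Y$ and $Z$ have a simultaneous ordered SVD. It reduces the proximal step to the scalar problems

$$\min_{y\ge0}\ \tfrac12(y-\sigma)^2+\min\big(\tfrac y2,\tfrac18\big),\qquad\sigma=\sigma_j(Z).$$

The branch with $\frac18$ has minimum $\frac18$, attained only at $y=\sigma$. For $\sigma\le\frac12$, the branch with $\frac y2$ has minimum $\frac12\sigma^2$, attained only at $y=0$. For $\sigma>\frac12$, its minimum is $\frac\sigma2-\frac18>\frac18$. Therefore

$$\min_{\mathbf Y}Q(\mathbf Y,Z)=\frac\tau2\sum_j\min\big(\sigma_j(Z)^2,\tfrac14\big).\tag{11}$$

If no singular value of $Z$ equals $\frac12$, the proximal point is unique, and is obtained by deleting the singular values below $\frac12$.

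**The first iterate.** Let $A=P_\Omega(O)$. It is symmetric, with $\|A\|^2=5$ and characteristic polynomial $x^3-x^2-2x+1$. Sign changes place its eigenvalues in $(-2,-1)$, $(0,0.45)$ and $(1,2)$. As $V_1=0$, we have $Z_1=A/\tau$, and $X_2$ is the rank-two truncation of $A/\tau$. Using $1-1/\tau=\frac1{11}$,

$$2f(X_2)\le\|X_2-A\|^2\le\tfrac5{121}+0.45^2<\tfrac14.$$

Hence $F_\tau(X_2)\le F(X_2)<\frac18+\frac{2\tau}8<\frac{3\tau}8$.

**There is no limit point.** Suppose that $X$ is one, and put

$$R=P_\Omega(X-A),\qquad Z=X-R/\tau.$$

By Theorem 3.2 and Proposition 3.1, $F_\tau(X)<\frac{3\tau}8$ and $X$ is an average of two proximal points of $Z$. In particular, $\|R\|^2=2f(X)<\frac{3\tau}4<1$. By (7),

$$\min_{\mathbf Y}Q(\mathbf Y,Z)\le\bar g(X)+f(X)/\tau\le F_\tau(X)<\tfrac{3\tau}8,$$

so (11) forces $\sigma_3(Z)<\frac12$.

Outside the top left entry, $Z$ agrees with $A+R/11$. The last two columns of $A$ have Gram matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, whose least eigenvalue is $(3-\sqrt5)/2>0.6^2$. The same holds for the last two rows. Thus every unit vector $w$ with $w_1=0$ satisfies

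$$\min\big(\|Zw\|,\|Z^\top w\|\big)\ge0.6-\tfrac1{11}>\tfrac12.\tag{12}$$

These vectors form the unit circle of a plane, so $\sigma_2(Z)>\frac12$ by the max–min formula for singular values.

The proximal point is therefore unique, and $Z-X=\sigma_3(Z)\,uv^\top$, where $u,v$ are the third unit singular vectors. Since $\|Zv\|=\|Z^\top u\|=\sigma_3(Z)<\frac12$, (12) gives $u_1v_1\ne0$. But $(Z-X)_{11}=-R_{11}/\tau=0$, so $\sigma_3(Z)=0$.

It follows that $X=Z$ is singular and $R=0$, so $X$ is a singular completion of $O$. However, every completion of $O$ has determinant $-1$. Hence $\{X_t\}$ has no limit point, which in finite dimension means $\|X_t\|\to\infty$. ∎

## B. Other Choices of the Averaged Regularizer

Let $\tilde g$ be proper and lower semicontinuous, and satisfy (2). Write $P$ for the common proximal map of $\bar g/\tau$ and $\tilde g/\tau$. We show that $\tilde g-\bar g$ is constant on the range of $P$ (compare Chen et al., 2019, Lemma 2.12).

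Let $e(Z)=\min_X\{\bar g(X)+\frac\tau2\|X-Z\|^2\}$, and define $\tilde e$ likewise. Take $X\in P(Z)$ and $X'\in P(Z')$. By minimality, both $e(Z')-e(Z)$ and $\tilde e(Z')-\tilde e(Z)$ lie between

$$\tfrac\tau2\big(\|X'-Z'\|^2-\|X'-Z\|^2\big)\quad\text{and}\quad\tfrac\tau2\big(\|X-Z'\|^2-\|X-Z\|^2\big).$$

So $\delta=\tilde e-e$ satisfies

$$|\delta(Z')-\delta(Z)|\le\tau\langle X'-X,Z'-Z\rangle.$$

Apply this on $n$ equal pieces of the segment $[Z,Z']$ and add. The right sides telescope to the same bound divided by $n$. Hence $\delta$ is constant, and $\tilde g(X)-\bar g(X)=\delta$ for all $X$ in the range of $P$.

Now run Algorithm 1 with $\tilde F_\tau=f+\tilde g$. By (2) and the last step of A.1, Proposition 3.1 holds for $\tilde F_\tau$, and so does (8). For $t\ge2$, we have $\tilde F_\tau(X_t)=F_\tau(X_t)+\delta$. These values are thus bounded below, and Part 1 of A.2 applies to $\tilde F_\tau$ unchanged.

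Also, $F_\tau(X_t)\le F_\tau(X_2)$ for $t\ge2$, and by lower semicontinuity the same bound holds at limit points. Part 2 of A.2 and the argument in A.5 need only this bound and the fixed-point property from Part 1. So Theorem 3.2 and Proposition 4.1 hold for $\tilde g$ as well. ∎
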